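# Two calculus rules determine a subdifferential up to closure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study abstract subdifferentials of lower semicontinuous functions on a class of Banach spaces that contains $\mathbb R$ and is closed under products. We impose two rules: one for sums under the linear metric qualification condition, and one for partial minimization. The first part shows that if these rules hold up to errors that are small on the sets of a bornology, then the corresponding closure of the subdifferential is unique and is given by an explicit formula. In particular, a trusted subdifferential is tight if and only if it has the weak fuzzy calculus.

The second part treats specific cases. A calculus with errors small in norm exists exactly when all spaces of the class are Asplund, and the subdifferential is then Fréchet's up to norm closure. On the class of all Banach spaces, or of all separable ones, a calculus exists exactly when the sets of the bornology are relatively compact. The approximate $G$-subdifferential is the largest subdifferential obeying the exact versions of the two rules. It is the only such subdifferential that is geometrically consistent and closed on Lipschitz functions.

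**Keywords.** Subdifferential calculus, tightness, trustworthiness, bornology, Asplund space, $G$-subdifferential, marginal function.

**Mathematics Subject Classification.** 49J52, 49J53, 46B20, 58C20.

## 1 Introduction

In [8] Ioffe organized the theory of subdifferentials around a short list of axioms and two operations, summation and partial minimization, to which the other operations reduce. The rules for these operations come with different degrees of precision. They hold up to weak\*-neighborhoods for tight trusted subdifferentials, up to small balls for the Fréchet subdifferential on Asplund spaces, and exactly for the $G$-subdifferential.

This paper asks the converse question: could a substantially different subdifferential have the same calculus?

Half of the answer is classical. The sum rule and Fermat's rule prevent a subdifferential from being too small, and this gives the minimality theorems of [4, 5, 11]. To prevent it from being too large, the uniqueness results of [7] and [8, Theorem 5.4] assume *tightness*. This says that each subgradient approximates the function from below, at nearby points, along finite dimensional subspaces. Thus the approximation property behind the usual constructions is taken as an axiom. The comments in [8, § 12] point out that without it only minimality is available.

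We show that the approximation property follows from the two rules. The results concern all lower semicontinuous functions on a class of Banach spaces that contains $\mathbb R$ and is closed under products. The rules are stated in Definitions 2.4 and 2.5. The sum rule is required under the metric qualification condition. The fuzzy minimization rule is required for lower semicontinuous envelopes of partial infima, and its exact version only under a compactness condition.

* For every bornology $\beta$, all subdifferentials with the $\beta$-fuzzy calculus have the same $\beta$-closure (Theorem 5.2). Neither trustworthiness nor smoothness of the spaces is assumed. For trusted subdifferentials, tightness is equivalent to the weak fuzzy calculus (Corollary 5.3).
* If the class contains a non-Asplund space, no subdifferential at all has the calculus with errors small in norm. On Asplund spaces every such subdifferential has the same norm closure as the Fréchet subdifferential (Theorem 6.1).
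* Every subdifferential with the exact calculus is contained in the $G$-subdifferential. Geometric consistency and closedness on Lipschitz functions force equality (Theorem 7.2).
* On the class of all Banach spaces, or of all separable ones, the best attainable fuzziness is uniform smallness on compact sets (Theorem 8.1).

The main argument has two ingredients. First, the minimization rule makes a subdifferential detect descent along straight segments of a fixed length. A lower semicontinuous function need not decrease along any segment, since its domain may be a curve. So, second, we pass from $f$ to
$$
(x,z,t)\mapsto \inf\{f(x+h):h\in zS+tB\}.
$$
For this function, descent of $f$ along $S$ becomes descent along straight segments. The sum rule then returns the information to the subspace $z=t=0$.

The paper is arranged as follows.

**Part 1. General theory.** § 2. Basic definitions. § 3. Descent. § 4. From calculus to tightness. § 5. The equivalence theorem.

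**Part 2. Special theory.** § 6. Fréchet and viscosity subdifferentials. § 7. $G$-subdifferential. § 8. Calculus on all Banach spaces. § 9. Comments.

**Notation.** Throughout, $\mathcal X$ is a class of real Banach spaces that contains $\mathbb R$ and is closed under finite products. Products carry the sum norm, and $B$ is the closed unit ball. Functions to which a subdifferential is applied are lower semicontinuous (l.s.c.) with values in $(-\infty,\infty]$. We write $d_Q$ and $\operatorname{Ind}_Q$ for the distance function and the indicator of $Q$, and $\alpha^\pm=\max\{\pm\alpha,0\}$. For a bounded symmetric set $S$ and for $x\in\operatorname{dom}f$, put
$$
\|x^*\|_S=\sup_{h\in S}\langle x^*,h\rangle,\qquad
U(f,x,\varepsilon)=\{u:\|u-x\|<\varepsilon,\ |f(u)-f(x)|<\varepsilon\}.
$$

# Part 1. General theory

## 2 Basic definitions

**Definition 2.1.** A *subdifferential on $\mathcal X$* assigns a set $\partial f(x)\subset X^*$ to each $X\in\mathcal X$, each l.s.c. function $f$ on $X$ and each $x\in X$, subject to the following conditions.

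* (S1) The set is empty when $f(x)=\infty$.
* (S2) It depends only on the germ of $f$ at $x$.
* (S3) For convex $f$ it is the subdifferential of convex analysis.
* (S4) It contains $0$ when $x\in\operatorname{dom}f$ is a local minimizer.
* (S5a) If $f(x)=\lambda g(Ax+b)+\langle\ell,x\rangle+\alpha$, with $\lambda>0$ and $A$ a bounded linear surjection, then $\partial f(x)=\lambda A^*\partial g(Ax+b)+\ell$.
* (S5b) If $f(x,y)=g(x)+h(y)$, then $\partial f(x,y)\subset\partial g(x)\times\partial h(y)$.

These are the axioms of [8, Definition 2.1] without the bound (S6) for Lipschitz functions, which we do not need. Put $N(Q,x)=\partial\operatorname{Ind}_Q(x)$. We call $\partial$ *geometrically consistent* if
$$
x^*\in\partial f(x)\iff (x^*,-1)\in N(\operatorname{epi}f,(x,f(x))).
$$
This is the only part of [8, Definition 2.10] that we use.

As in [8], $\partial$ is *trusted* if the following holds on each space of the class. Suppose $f$ is l.s.c., $g$ is Lipschitz, and $f+g$ has a finite local minimum at $x$. Then for each $\varepsilon>0$ there are $u\in U(f,x,\varepsilon)$, $v\in x+\varepsilon B$, $u^*\in\partial f(u)$ and $v^*\in\partial g(v)$ with $\|u^*+v^*\|<\varepsilon$.

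**Definition 2.2.** A *bornology* $\beta$ on $\mathcal X$ specifies in each $X\in\mathcal X$ a family of nonempty bounded convex symmetric sets, called *$\beta$-sets*. All segments $[-h,h]$ must be $\beta$-sets. So must the sums of $\beta$-sets, their nonempty convex symmetric subsets, and their images under bounded linear operators between spaces of $\mathcal X$.

The *$\beta$-closure* $\overline\partial^{\beta}f(x)$ consists of those $x^*$ such that, for every $\varepsilon>0$ and every $\beta$-set $S$, there are $u\in U(f,x,\varepsilon)$ and $u^*\in\partial f(u)$ with $\|u^*-x^*\|_S<\varepsilon$.

Products of $\beta$-sets are $\beta$-sets. The *finite*, *compact* and *Fréchet* bornologies consist of those bounded convex symmetric sets that are, respectively, finite dimensional, relatively compact and arbitrary. The first gives the weak\*-closure of $\partial$, and the last gives its norm closure.

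**Definition 2.3.** A sum $f=f_1+f_2$ satisfies the *metric qualification condition* at $x\in\operatorname{dom}f$ if, for some $K$,
$$
d_{\operatorname{epi}f}(u,\alpha_1+\alpha_2)\le K\big(d_{\operatorname{epi}f_1}(u,\alpha_1)+d_{\operatorname{epi}f_2}(u,\alpha_2)\big)\tag{MQ}
$$
for all $(u,\alpha_1,\alpha_2)$ near $(x,f_1(x),f_2(x))$.

Let $\varphi$ be l.s.c. on $X\times Y$. We call $f$ a *marginal function of $\varphi$ near $x$* if, on a neighborhood of $x$, it equals the l.s.c. envelope of $\inf_y\varphi(\cdot,y)$. In this situation the *compactness condition* at $x$ is:

(C) whenever $x_n\to x$ and $\varphi(x_n,y_n)\to f(x)$, the sequence $(y_n)$ has a convergent subsequence.

Condition (MQ) holds automatically if one summand is Lipschitz near $x$; see [8, (10.6)].

**Definition 2.4.** We say that $\partial$ has the *$\beta$-fuzzy calculus* if the following rules hold for all $X,Y\in\mathcal X$, all $\varepsilon>0$ and all $\beta$-sets $S\subset X$, $S'\subset Y$.

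* (F1) If $f=f_1+f_2$ satisfies (MQ) at $x$ and $x^*\in\partial f(x)$, then there are $x_i\in U(f_i,x,\varepsilon)$ and $x_i^*\in\partial f_i(x_i)$ with $\|x^*-x_1^*-x_2^*\|_S<\varepsilon$.
* (F2) If $f$ is a marginal function of $\varphi$ near $x$ and $x^*\in\partial f(x)$, then there are $(u,y)$ and $(u^*,y^*)\in\partial\varphi(u,y)$ with
$$
\|u-x\|<\varepsilon,\quad \varphi(u,y)<f(x)+\varepsilon,\quad \|u^*-x^*\|_S+\|y^*\|_{S'}<\varepsilon.
$$

For the finite and Fréchet bornologies we speak of the *weak* and the *strong* fuzzy calculus, respectively.

**Definition 2.5.** We say that $\partial$ has the *exact calculus* if the following rules hold.

* (E1) Under (MQ) at $x$, we have $\partial(f_1+f_2)(x)\subset\partial f_1(x)+\partial f_2(x)$.
* (E2) If $f$ is a marginal function of $\varphi$ near $x$, (C) holds and $x^*\in\partial f(x)$, then $(x^*,0)\in\partial\varphi(x,y)$ for some $y$ with $\varphi(x,y)=f(x)$.

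For every bornology, (E1) implies (F1), and (E2) implies those instances of (F2) in which (C) holds.

The next object is defined without reference to any subdifferential.

**Definition 2.6.** For $x\in\operatorname{dom}f$, let $T_\beta f(x)$ be the set of all $x^*$ with the following property. For every $\varepsilon>0$ and every $\beta$-set $S$ there are $w\in U(f,x,\varepsilon)$ and a continuous seminorm $q$, with $q\le\varepsilon$ on $S$, such that
$$
f(w+h)-\langle x^*,h\rangle+q(h)\ge f(w)\quad\text{for all small }h\in X.\tag{2.1}
$$
We call $\partial$ *$\beta$-tight* if $\partial\subset T_\beta$.

For the three bornologies above we write $T_{\rm fin}$, $T_{\rm comp}$ and $T_F$. Clearly $T_\beta f(x)$ depends only on the germ of $f$, and $T_\beta(f+\ell)=T_\beta f+\ell$ for $\ell\in X^*$.

**Proposition 2.7.** (a) *$T_\beta$ equals its own $\beta$-closure.*

(b) *If $\partial$ satisfies (F1) or is trusted, then $T_\beta\subset\overline\partial^\beta$.*

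*Proof.* (a) If (2.1) holds for $u^*$ and $q$, then it holds for $x^*$ and the seminorm $q+|\langle u^*-x^*,\cdot\rangle|$.

(b) Let $x^*\in T_\beta f(x)$, and take $w$ and $q$ as in (2.1). Put
$$
g(u)=q(u-w)-\langle x^*,u-w\rangle.\tag{2.2}
$$
This function is convex and Lipschitz. Each of its subgradients $v^*$ satisfies $v^*+x^*\le q$, hence $\|v^*+x^*\|_S\le\varepsilon$. The sum $f+g$ has a local minimum at $w$. Either (S4) with (F1), or trustworthiness, now gives $u\in U(f,x,2\varepsilon)$ and $u^*\in\partial f(u)$ with $\|u^*-x^*\|_S<2\varepsilon$. ∎

## 3 Descent

We begin with a standard consequence of Ekeland's principle.

**Lemma 3.1.** *Let $q$ be an equivalent norm, $u\in\operatorname{dom}f$ and $c,s>0$. Suppose that*
$$
\inf\{f(u+h):q(h)\le s\}>f(u)-cs.
$$
*Then there is $w$, with $q(w-u)<s$ and $f(w)\le f(u)$, at which $f+cq(\cdot-w)$ has a local minimum.*

*Proof.* The infimum is at least $f(u)-cs'$ for some $s'\in(0,s)$. Apply Ekeland's principle on the closed $q$-ball of radius $s$ about $u$. It gives a point $w$ with $q(w-u)\le s'$ and $f(w)\le f(u)$ that minimizes $f+cq(\cdot-w)$ on this ball. ∎

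The next proposition shows that $\beta$-tightness for the finite bornology is tightness in the sense of [8, Definition 4.1].

**Proposition 3.2.** *We have $x^*\in T_{\rm fin}f(x)$ if and only if, for every $\varepsilon>0$ and every finite dimensional subspace $L$, there is $w\in U(f,x,\varepsilon)$ with*
$$
f(w+h)-\langle x^*,h\rangle+\varepsilon\|h\|\ge f(w)\quad\text{for all small }h\in L.\tag{3.1}
$$

*Proof.* For necessity take $S=B\cap L$.

Conversely, assume (3.1). Put $F=f-x^*$ and $S=B\cap L$, and let $q_n$ be the gauge of $S+n^{-1}B$. For small $s>0$, the compact set $w+sS$ lies in the open set $\{F>F(w)-\frac32\varepsilon s\}$. For large $n$, so does the $q_n$-ball of radius $s$ about $w$.

Lemma 3.1 gives $w'$, with $\|w'-w\|\le2s$ and $F(w')\le F(w)$, at which $F+2\varepsilon q_n(\cdot-w')$ has a local minimum. By lower semicontinuity, $w'\in U(f,x,\varepsilon)$ if $s$ is small. Finally, $2\varepsilon q_n\le2\varepsilon$ on $S$. ∎

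We now show that the minimization rule detects descent along segments. The direction of the segment may depend on its starting point in an arbitrary way.

**Lemma 3.3 (Segment lemma).** *Let $H$ be l.s.c. on a nonzero space $Z\in\mathcal X$, and let $\bar w\in\operatorname{dom}H$, $m>H(\bar w)$, $a\in\mathbb R$ and $r>0$. Let $V$ be a nonempty uniformly discrete subset of a $\beta$-set in $Z$. For $v\in V$ put*
$$
H_v(w)=\sup_{0\le s\le r}\big(H(w+sv)-as\big).
$$
*Assume that for every $w$ near $\bar w$ with $H(w)<m$ there are $w_n\to w$ and $v_n\in V$ such that*
$$
\limsup_n H_{v_n}(w_n)\le H(w).\tag{3.2}
$$
*If $\partial$ satisfies (F2), or if $V$ is finite and $\partial$ satisfies (E2), then*
$$
\inf_{v\in V}\langle w^*,v\rangle\le a\quad\text{for all }w^*\in\partial H(\bar w).
$$

*Proof.* Choose $v_0\in Z$ at positive distance from $V$. On $Z\times(Z\times\mathbb R)$ define
$$
\varphi(w,v,s)=\begin{cases}
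H_v(w-sv)+as+s^2,& v\in V,\ 0\le s\le r,\\
\max\{H(w),m\},&(v,s)=(v_0,0),\\
\infty,&\text{otherwise.}
\end{cases}
$$
Each $H_v$ is l.s.c. and $V\cup\{v_0\}$ is closed and discrete, so $\varphi$ is l.s.c. By the definition of $H_v$,
$$
\varphi(w,v,s)\ge H(w)+s^2.\tag{3.3}
$$
Moreover, $\varphi(w,v,0)=H_v(w)$ for $v\in V$, and $\varphi(w,v_0,0)=H(w)$ if $H(w)\ge m$. Together with (3.2) and (3.3), this shows that $H$ is a marginal function of $\varphi$ near $\bar w$. If $V$ is finite, (C) holds as well.

Let $w^*\in\partial H(\bar w)$ and $\eta>0$. Under either hypothesis we obtain $(w,v,s)$ and $(u^*,v^*,\tau)\in\partial\varphi(w,v,s)$ such that
$$
\|w-\bar w\|<\eta,\quad \varphi(w,v,s)<H(\bar w)+\eta,\quad
\sup_{e\in V}|\langle u^*-w^*,e\rangle|<\eta,\quad|\tau|<\eta.
$$
If $\eta<m-H(\bar w)$, then $v\in V$. By (3.3) and lower semicontinuity of $H$, we have $s\to0$ as $\eta\to0$. So we may assume $s<r$.

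Near $(w,v,s)$ the function $\varphi$ coincides with
$$
(w',v',s')\mapsto H_v(w'-s'v)+\theta(v',s'),
$$
where
$$
\theta(v',s')=as'+s'^2+\operatorname{Ind}_{\{v\}\times[0,r]}(v',s').
$$
This is a separable sum composed with the linear automorphism $(w',v',s')\mapsto(w'-s'v,v',s')$. Axioms (S2), (S5a) and (S5b) therefore give
$$
(v^*,\tau+\langle u^*,v\rangle)\in\partial\theta(v,s).
$$
Since $\theta$ is convex and $s<r$, axiom (S3) yields $\tau+\langle u^*,v\rangle\le a+2s$. Hence $\langle w^*,v\rangle\le a+2s+2\eta$. Let $\eta\to0$. ∎

## 4 From calculus to tightness

**Theorem 4.1.** *Let $\partial$ be a subdifferential on $\mathcal X$.*

(a) *If $\partial$ has the $\beta$-fuzzy calculus, then $\partial\subset T_\beta$.*

(b) *If $\partial$ has the exact calculus, then $\partial\subset T_{\rm comp}$.*

*Proof.* We prove both statements together. In case (b), let $\beta$ be the compact bornology.

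Suppose that $x^*\in\partial f(\bar x)\setminus T_\beta f(\bar x)$. After subtracting a linear function we may assume $x^*=0$. We may also assume that $f$ is bounded below, because $\max\{f,f(\bar x)-1\}$ agrees with $f$ near $\bar x$.

Negate Definition 2.6, rescale the $\beta$-set, and use lower semicontinuity. This gives $c,\rho>0$ and a $\beta$-set $S\subset B$ with the following property, in which $m=f(\bar x)+\rho$:

(∗) If $q$ is a continuous seminorm with $q\le1$ on $S$, then no $w$ with $\|w-\bar x\|\le4\rho$ and $f(w)<m$ is a local minimizer of $f+cq(\cdot-w)$.

Let $q$ be the gauge of $S+\delta B$, where $0<\delta\le\frac12$. It is an equivalent norm, $q\le1$ on $S$, and
$$
\{q\le s\}\subset sS+2\delta sB\subset2sB.
$$
Since $\delta$ can be arbitrarily small, (∗) and Lemma 3.1 imply
$$
\inf\{f(u+h):h\in sS+\delta B\}\le f(u)-cs\tag{4.1}
$$
for all $\delta>0$, $0<s\le\rho$ and all $u$ with $\|u-\bar x\|\le2\rho$ and $f(u)<m$.

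On $Z=X\times\mathbb R^2$ put
$$
H^0(x,z,t)=\inf\{f(x+h):h\in zS+tB\},
$$
and let $H$ be the l.s.c. envelope of $H^0$. Both signs of $z$ and $t$ are allowed. The function $H$ is bounded below. As $f$ is l.s.c. and $S\subset B$, we have $H(x,0,0)=f(x)$.

*Step 1. Every subgradient $(u^*,\lambda,\mu)$ of $H$, at any point, satisfies*
$$
|\lambda|\le\|u^*\|_S.\tag{4.2}
$$

Fix $\sigma\in\{-1,1\}$ and $\delta>0$. Let $E$ be a maximal $\delta$-separated subset of $S$, and put
$$
V=\{(-\sigma e,\sigma,\kappa\delta):e\in E,\ \kappa=\pm1\}.
$$
This set is uniformly discrete and lies in a $\beta$-set. In case (b) it is finite.

Take any $w=(x,z,t)$ and $h\in zS+tB$. Write $h=ze_0+k$ with $e_0\in S$ and $\|k\|\le|t|$. Choose $e\in E$ with $\|e-e_0\|\le\delta$, and choose $\kappa$ with $\kappa t\ge0$. Let $v$ be the corresponding element of $V$. For all $s\ge0$,
$$
h+s\sigma e=(z+s\sigma)e_0+\big(k+s\sigma(e-e_0)\big)\in(z+s\sigma)S+(t+s\kappa\delta)B.
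$$
Since $(x-s\sigma e)+(h+s\sigma e)=x+h$, it follows that
$$
H(w+sv)\le H^0(w+sv)\le f(x+h).
$$
With $a=0$ and $r=1$ in Lemma 3.3, we thus have $\inf_{v\in V}H_v\le H^0$ everywhere. This implies (3.2), since $H$ is the envelope of $H^0$. The lemma gives
$$
\sigma\lambda\le\|u^*\|_S+\delta|\mu|.
$$
Neither $H$ nor the subgradient depends on $\sigma$ or $\delta$, so (4.2) follows.

*Step 2. Let $W=\{(x,z,t):\|x-\bar x\|+|z|+|t|<2\rho\}$. At every $w\in W$ with $H(w)<m$, each $(u^*,\lambda,\mu)\in\partial H(w)$ satisfies*
$$
|\lambda|\ge c.\tag{4.3}
$$

First let $(x,z,t)\in W$ satisfy $H^0(x,z,t)<m$. Choose signs $\sigma,\kappa$ with $\sigma z\ge0$ and $\kappa t\ge0$. If $h\in zS+tB$ and $f(x+h)<m$, then (4.1) applies to $u=x+h$. By convexity of $S$ and $B$,
$$
H^0(x,z+\sigma s,t+\kappa\delta)\le f(x+h)-cs\qquad(0<s\le\rho,\ \delta>0).
$$
Take the infimum over $h$ and let $\delta\to0$. We obtain
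$$
H(x,z+\sigma s,t)\le H^0(x,z,t)-cs\qquad(0\le s\le\rho).
$$
So for $V=\{(0,1,0),(0,-1,0)\}$, $a=-c$ and $r=\rho$, we have $\min_{v\in V}H_v\le H^0$ on $W\cap\{H^0<m\}$.

If now $w\in W$ and $H(w)<m$, choose $w_n\to w$ with $H^0(w_n)\to H(w)$. This verifies (3.2). Lemma 3.3 gives $\min\{\lambda,-\lambda\}\le-c$, which is (4.3).

*Step 3. Return to $f$.* Write $y=(z,t)$ and $|y|=|z|+|t|$. Put $g=\operatorname{Ind}_{X\times\{0\}}$ and $\varphi=H+g$, so that
$$
\varphi(x,y)=f(x)+\operatorname{Ind}_{\{0\}}(y).
$$
We claim that, everywhere,
$$
d_{\operatorname{epi}\varphi}(x,y,\alpha_1+\alpha_2)\le d_{\operatorname{epi}H}(x,y,\alpha_1)+2d_{\operatorname{epi}g}(x,y,\alpha_2).\tag{4.4}
$$
The points $(x',y',\alpha')$ with $H^0(x',y')<\alpha'$ are dense in $\operatorname{epi}H$. For each of them there is $h$ with $\|h\|\le|y'|$ and $f(x'+h)<\alpha'$. The point $(x'+h,0,\alpha'+\alpha_2^+)$ lies in $\operatorname{epi}\varphi$, and its distance from $(x,y,\alpha_1+\alpha_2)$ is at most
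$$
\big(\|x-x'\|+|y-y'|+|\alpha_1-\alpha'|\big)+2|y|+\alpha_2^-.
$$
As $d_{\operatorname{epi}g}(x,y,\alpha_2)=|y|+\alpha_2^-$, this proves (4.4).

Fix $0<\eta<\frac12\min\{c,\rho\}$. The function $f$ is a marginal function of $\varphi$, and (C) holds. Since $0\in\partial f(\bar x)$, the minimization rule gives $x'$ and $(p^*,y^*)\in\partial\varphi(x',0)$ with
$$
\|x'-\bar x\|<\eta,\qquad f(x')<f(\bar x)+\eta,\qquad\|p^*\|_S<\eta.
$$
By (4.4), the sum rule applies to $H+g$ at $(x',0)$. All subgradients of $g$ have zero $X^*$-component, by (S3). We therefore get $w\in W$ with $H(w)<m$, and $(u^*,\lambda,\mu)\in\partial H(w)$ with $\|u^*\|_S<2\eta$.

Now (4.2) and (4.3) give $c\le|\lambda|\le\|u^*\|_S<2\eta<c$, a contradiction. ∎

**Remark 4.2.** If the $\beta$-sets are relatively compact, the proof applies the minimization rule only when the parameter ranges over a compact set. The infimum is then attained and l.s.c. In that case the rule is not needed for envelopes.

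## 5 The equivalence theorem

For trusted subdifferentials, Theorem 4.1(a) has a converse. Its proof uses the usual penalization and decoupling arguments.

**Proposition 5.1.** *A trusted $\beta$-tight subdifferential has the $\beta$-fuzzy calculus.*

*Proof.* Let $x^*\in\partial f(x)$, and fix a $\beta$-set $S$ and a small $\eta>0$. Choose $w\in U(f,x,\eta)$ and a seminorm $q$, with $q\le\eta$ on $S$, satisfying (2.1). Define $g$ by (2.2). Then $f+g$ has a local minimum at $w$, and $g(w)=0$.

*Rule (F2).* Let $f$ be a marginal function of $\varphi$ near $x$. For small $\eta$ and some $\delta>0$,
$$
\Phi(u,y):=\varphi(u,y)+g(u)\ge f(w)\quad\text{on }(w+\delta B)\times Y.
$$
There are $(u_n,y_n)$ with $u_n\to w$ and $\Phi(u_n,y_n)\to f(w)$. By Ekeland's principle we may also arrange that $(u_n,y_n)$ is a local minimizer of $\Phi+\eta_n\|\cdot-(u_n,y_n)\|$, where $\eta_n\to0$.

Trustworthiness gives points $(u_n',y_n')$ with $u_n'\to w$ and $\varphi(u_n',y_n')\to f(w)$. It also gives $(u_n^*,y_n^*)\in\partial\varphi(u_n',y_n')$ and subgradients $v_n^*$ of $g$ such that $\|u_n^*+v_n^*\|\to0$ and $\|y_n^*\|\to0$. Since $\|v_n^*+x^*\|_S\le\eta$, rule (F2) follows.

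*Rule (F1).* Let $f=f_1+f_2$ satisfy (MQ) at $x$. By lower semicontinuity, $f_i(w)$ is close to $f_i(x)$ when $\eta$ is small. Hence (MQ) holds at $w$.

The Lipschitz function $(u,\alpha)\mapsto\alpha+g(u)$ has a local minimum on $\operatorname{epi}f$ at $(w,f(w))$. By exact penalization and (MQ), there is $K$ such that
$$
\alpha_1+\alpha_2+g(u)+K\sum_{i=1}^2d_{\operatorname{epi}f_i}(u,\alpha_i)\ge f(w)\tag{5.1}
$$
near $(w,f_1(w),f_2(w))$. Put
$$
\psi(u,u_1,u_2)=g(u)+K\|u-u_1\|+K\|u-u_2\|.
$$
Then $f_1(u_1)+f_2(u_2)+\psi(u,u_1,u_2)$ has a local minimum at $(w,w,w)$. Indeed, if both $f_i(u_i)$ are close to $f_i(w)$, use (5.1) with $\alpha_i=f_i(u_i)$. Otherwise one of them exceeds $f_i(w)$ by a fixed positive amount, and lower semicontinuity of the other terms gives the inequality.

Translating all three variables by the same vector shows that each subgradient $(p,p_1,p_2)$ of the convex function $\psi$ satisfies $p+p_1+p_2+x^*\le q$. Trustworthiness on $X^3$, with (S5b) and (S3), thus gives $x_i$ near $w$ and $x_i^*\in\partial f_i(x_i)$ such that
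$$
\|x^*-x_1^*-x_2^*\|_S<2\eta.
$$
The sum $f_1(x_1)+f_2(x_2)$ can be taken arbitrarily close to $f(w)$. By lower semicontinuity, each $f_i(x_i)$ is then close to $f_i(w)$. ∎

**Theorem 5.2 (Equivalence theorem).** *Let $\beta$ be a bornology on $\mathcal X$. Every subdifferential with the $\beta$-fuzzy calculus satisfies*
$$
\overline\partial^{\beta}f(x)=T_\beta f(x)\tag{5.2}
$$
*for all l.s.c. $f$ and all $x\in\operatorname{dom}f$. For a trusted subdifferential the following are equivalent:*

(a) *it has the $\beta$-fuzzy calculus;*

(b) *it is $\beta$-tight;*

(c) *it satisfies (5.2).*

*Proof.* Theorem 4.1(a) and Proposition 2.7 give (5.2), so (a) implies (c). Trivially (c) implies (b). Proposition 5.1 shows that (b) implies (a). ∎

By Proposition 3.2, the case of the finite bornology reverses Theorems 4.2 and 4.3 of [8].

**Corollary 5.3.** *A trusted subdifferential is tight if and only if it has the weak fuzzy calculus.*

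# Part 2. Special theory

## 6 Fréchet and viscosity subdifferentials

The Fréchet subdifferential $\partial_F$ is trusted on a Banach space exactly when the space is Asplund ([3], [8, Theorem 9.9]). That theorem concerns one particular construction. The next one concerns all subdifferentials.

**Theorem 6.1.** *A subdifferential with the strong fuzzy calculus exists on $\mathcal X$ if and only if every space in $\mathcal X$ is Asplund. Every such subdifferential has the same norm closure as $\partial_F$, on all l.s.c. functions.*

*Proof.* Clearly $\partial_F\subset T_F$. If all the spaces are Asplund, then $\partial_F$ has the strong fuzzy calculus by Proposition 5.1. Theorem 5.2 gives the uniqueness statement.

Conversely, let $\partial$ have the strong fuzzy calculus. Let $p$ be any equivalent norm on a space $X\in\mathcal X$. Rule (F1), applied to $(-p)+p=0$, gives $x$ and $x^*\in\partial(-p)(x)$. By Theorem 4.1, for each $\varepsilon>0$ there is $w$ such that
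$$
p(w+h)\le p(w)-\langle x^*,h\rangle+\varepsilon p(h)
$$
for all small $h$. Consequently
$$
\limsup_{h\to0}\frac{p(w+h)+p(w-h)-2p(w)}{p(h)}\le2\varepsilon.
$$
Every non-Asplund space has an equivalent *rough* norm, that is, one for which this upper limit is bounded below by a positive constant independent of $w$ [2, Theorem I.5.3]. Hence $X$ is Asplund. ∎

For other bornologies the closure can be identified on smooth spaces. Recall that $x^*$ is a *viscosity $\beta$-subgradient* of $f$ at $x$ if $x^*=\psi'(x)$ for a locally Lipschitz $\beta$-differentiable function $\psi$ such that $f-\psi$ has a local minimum at $x$.

**Proposition 6.2.** *Let $\partial$ have the $\beta$-fuzzy calculus on $\mathcal X$, and let $X\in\mathcal X$ admit a Lipschitz $\beta$-differentiable bump function. Then on $X$, the $\beta$-closures of $\partial$ and of the viscosity $\beta$-subdifferential coincide.*

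*Proof.* The viscosity subdifferential is trusted on $X$ [8, Theorem 7.7]. By (5.2) and the proof of Proposition 2.7, it suffices to show that it is contained in $T_\beta$.

Take $\psi$ and $x^*$ as above, a $\beta$-set $S$, and $\varepsilon>0$. Let $q$ be the gauge of $S+\delta B$. Every $h\ne0$ can be written as $t(e+\delta b)$ with $t=2q(h)$, $e\in S$ and $b\in B$. If $K$ is a local Lipschitz constant of $\psi$, then
$$
|\psi(x+h)-\psi(x)-\langle x^*,h\rangle|\le o(t)+(K+\|x^*\|)\delta t.
$$
For small $\delta$ and all sufficiently small $h$, the right side is at most $\varepsilon q(h)$. Thus (2.1) holds at $w=x$ with the seminorm $\varepsilon q$. ∎

## 7 $G$-subdifferential

Call $\partial$ *closed on Lipschitz functions* if the graph of $\partial f$ is closed in the product of the norm and weak\* topologies for each locally Lipschitz $f$. We use the following facts about the approximate $G$-subdifferential $\partial_G$.

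* (G1) It is a tight, trusted and geometrically consistent subdifferential on all Banach spaces [8, Theorem 10.12].
* (G2) It is closed on Lipschitz functions [8, Proposition 10.2].
* (G3) Its normal cone is $N_G(Q,x)=\bigcup_{\lambda>0}\lambda\partial_Gd_Q(x)$ [8, Definition 10.11].
* (G4) It satisfies (E1) [8, Theorem 10.13].

By (G1), (G2) and Theorem 5.2, $\partial_G$ has the weak fuzzy calculus, and
$$
\partial_Gf=T_{\rm fin}f\quad\text{for locally Lipschitz }f.\tag{7.1}
$$

The hypothesis of (E2) differs from that of [8, Theorem 10.14], so we verify this rule.

**Proposition 7.1.** *$\partial_G$ has the exact calculus.*

*Proof.* Let $f$ be a marginal function of $\varphi$ near $x$. Assume (C), and let $x^*\in\partial_Gf(x)$. Put $\bar w=(x,f(x))$, and regard $E=\operatorname{epi}\varphi$ as a subset of $(X\times\mathbb R)\times Y$. For $w$ near $\bar w$,
$$
d_{\operatorname{epi}f}(w)=\inf_yd_E(w,y).
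$$
By (G1) and (G3), $w^*=(x^*,-1)$ belongs to $\lambda\partial_Gd_{\operatorname{epi}f}(\bar w)$ for some $\lambda>0$. Rule (F2) gives nets $(w_i,y_i)$ and $(w_i^*,y_i^*)\in\lambda\partial_Gd_E(w_i,y_i)$ with
$$
w_i\to\bar w,\qquad d_E(w_i,y_i)\to0,\qquad(w_i^*,y_i^*)\to(w^*,0)\ \text{weak}^*.
$$

By (C) and lower semicontinuity, $M=\{y:\varphi(x,y)=f(x)\}$ is nonempty and compact. Moreover $d_M(y_i)\to0$. Otherwise, passing to nearby points of $E$, we would find a sequence $(x_n,y_n')$ with $x_n\to x$, $\varphi(x_n,y_n')\to f(x)$ and $\inf_nd_M(y_n')>0$. This contradicts (C), because every cluster point of $(y_n')$ lies in $M$.

So a subnet of $(y_i)$ converges to some $y\in M$. By (G2), $(w^*,0)\in\lambda\partial_Gd_E(\bar w,y)$. By (G3) and (G1), $(x^*,0)\in\partial_G\varphi(x,y)$. ∎

**Theorem 7.2.** *Let $\partial$ be a subdifferential on $\mathcal X$ with the exact calculus.*

(a) *For every l.s.c. $f$ and every $x$, we have $\partial f(x)\subset\partial_Gf(x)$.*

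(b) *If $\partial$ is closed on Lipschitz functions, then $\partial f=\partial_Gf$ for all locally Lipschitz $f$, and $N(Q,\cdot)=N_G(Q,\cdot)$ for all closed $Q$.*

(c) *If $\partial$ is closed on Lipschitz functions and geometrically consistent, then $\partial=\partial_G$.*

*The $G$-subdifferential itself satisfies all these hypotheses.*

*Proof.* (a) We begin with sets. Let $x^*\in N(Q,x)$, and put $P=\operatorname{epi}d_Q$. Then
$$
\operatorname{Ind}_{Q\times\{0\}}=\operatorname{Ind}_P+\operatorname{Ind}_{X\times\{0\}}.
$$
Since $d_P(u,\alpha)\ge d_Q(u)-\alpha$, we have
$$
d_{Q\times\{0\}}(u,\alpha)=d_Q(u)+|\alpha|\le d_P(u,\alpha)+2|\alpha|.
$$
This gives (MQ) for the sum, because $d_{\operatorname{epi}\operatorname{Ind}_D}(w,\gamma)=d_D(w)+\gamma^-$ for any set $D$. Also, $\operatorname{Ind}_Q$ is a marginal function of the sum, and (C) holds. Rules (E2) and (E1), with (S3), give $\mu\in\mathbb R$ such that
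$$
(x^*,-\mu)\in N(P,(x,0)).
$$

By Theorem 4.1(b), $\partial\subset T_{\rm comp}\subset T_{\rm fin}$. Fix $\varepsilon>0$ and a finite dimensional subspace $L\subset X$. Proposition 3.2 provides $(w,\alpha)\in P$, within $\varepsilon$ of $(x,0)$, such that
$$
\langle x^*,h\rangle-\mu\xi\le\varepsilon(\|h\|+|\xi|)
$$
for all small $(h,\xi)\in L\times\mathbb R$ with $(w+h,\alpha+\xi)\in P$.

Taking $h=0$ and $\xi>0$ gives $\mu\ge-\varepsilon$. Hence $\mu\ge0$. Taking $\xi=d_Q(w+h)-d_Q(w)$ gives
$$
\langle x^*,h\rangle\le\mu\big(d_Q(w+h)-d_Q(w)\big)+2\varepsilon\|h\|.
$$
If $\mu=0$, it follows that $x^*=0$. If $\mu>0$, Proposition 3.2 and (7.1) give $x^*\in\mu\partial_Gd_Q(x)$. In both cases $x^*\in N_G(Q,x)$.

Now let $f$ be any l.s.c. function. It is a marginal function of $\varphi(u,\alpha)=\alpha+\operatorname{Ind}_{\operatorname{epi}f}(u,\alpha)$, and (C) holds. If $x^*\in\partial f(x)$, then (E2) and (S5a) give
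$$
(x^*,-1)\in N(\operatorname{epi}f,(x,f(x)))\subset N_G(\operatorname{epi}f,(x,f(x))).
$$
By (G1), $x^*\in\partial_Gf(x)$.

(b) For locally Lipschitz $f$, the inclusion $\partial_Gf\subset\partial f$ follows from (7.1), Proposition 2.7(b) and closedness.

Let $x\in Q$ and $\lambda>0$. The function $\lambda d_Q$ is a marginal function of
$$
\varphi(u,y)=\lambda\|u-y\|+\operatorname{Ind}_Q(y).
$$
Condition (C) holds at $x$, and $y=x$ is the only minimizer. So each $x^*\in\lambda\partial_Gd_Q(x)=\partial(\lambda d_Q)(x)$ satisfies $(x^*,0)\in\partial\varphi(x,x)$.

By (S5a) and (S5b), the elements of $\partial\varphi(x,x)$ have the form $(p^*,n^*-p^*)$ with $n^*\in N(Q,x)$. Thus $x^*\in N(Q,x)$. Together with (G3) and (a), this proves $N=N_G$.

(c) Apply (b) to epigraphs.

The last assertion follows from (G1), (G2) and Proposition 7.1. ∎

On Euclidean spaces there is only one bornology. There $\partial_G$ is the limiting subdifferential $\partial_L$, the closure of $\partial_F$. In this case (MQ) can be replaced by the familiar qualification condition
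$$
(x_i^*,0)\in N(\operatorname{epi}f_i,(x,f_i(x))),\ \ x_1^*+x_2^*=0\quad\Longrightarrow\quad x_1^*=x_2^*=0.\tag{7.2}
$$

**Corollary 7.3.** *On the class of the spaces $\mathbb R^n$, the limiting subdifferential is the only subdifferential that equals its closure and has the exact calculus. This remains true if (E1) is required under (7.2) instead of (MQ).*

*Proof.* The limiting subdifferential has these properties, by Proposition 7.1 and [12, Corollary 10.9]. Conversely, Theorem 4.1(b) and Proposition 2.7 show that the closure of a subdifferential with the exact calculus is $T_F=\partial_L$.

For the second statement we must check (7.2) in the two places where the sum rule was used. In Proposition 2.7 one summand is convex and Lipschitz, so (7.2) follows from (S3).

In Theorem 4.1 we may take $S=B$. Then
$$
H(x,z,t)=\min\{f(x+h):\|h\|\le|z|+|t|\}.
$$
Repeat Step 1 for $\operatorname{Ind}_{\operatorname{epi}H}$, with the directions $(v,0)$, $v\in V$. This uses only (E2), and shows that every normal $(u^*,\lambda,\mu,\gamma)$ to $\operatorname{epi}H$ satisfies $|\lambda|\le\|u^*\|$. By symmetry in $z$ and $t$, also $|\mu|\le\|u^*\|$. Normals to $\operatorname{epi}g$ have zero $X^*$-component. Hence $H+g$ satisfies (7.2). ∎

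**Remark 7.4.** Neither exact rule alone implies Theorem 7.2(a), even on Euclidean spaces.

The subdifferential $\operatorname{conv}\partial_L$ satisfies (E1). It assigns $[-1,1]$ to $-|\cdot|$ at zero, whereas $\partial_L$ assigns $\{-1,1\}$.

Next put
$$
\partial^+f(x)=\Big\{x^*:\langle x^*,h\rangle\le\limsup_{t\downarrow0}\frac{f(x+th)-f(x)}t\ \text{ for all }h\Big\}.
$$
The axioms of Definition 2.1 are immediate. Rule (E2) holds because (C) provides $y$ with $\varphi(x,y)=f(x)$, while $\varphi(u,\cdot)\ge f(u)$ for $u$ near $x$. Consider the Lipschitz function on the plane given by
$$
f(re^{i\theta})=r\cos(\theta+\log r),\qquad f(0)=0.
$$
Then $0\in\partial^+f(0)$. But $\partial_Ff(0)=\emptyset$, and $\|\nabla f\|$ is bounded away from zero off the origin. So $0\notin\partial_Lf(0)$.

## 8 Calculus on all Banach spaces

We now determine which degrees of fuzziness are attainable when the geometry of the spaces is unrestricted. Let $\Delta=\{0,1\}^{\mathbb N}$, with its standard product measure.

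**Theorem 8.1.** *Assume that $\mathcal X$ contains $L_\infty(\Delta)$, or that it consists of separable spaces and contains $C(\Delta)$. Then a subdifferential with the $\beta$-fuzzy calculus exists on $\mathcal X$ if and only if all $\beta$-sets are relatively compact. In that case $\partial_G$ has this calculus.*

*Proof.* Suppose that all $\beta$-sets are relatively compact. Proposition 7.1 and Theorem 4.1(b) give $\partial_G\subset T_{\rm comp}\subset T_\beta$. Since $\partial_G$ is trusted, Proposition 5.1 applies.

Conversely, let $\partial$ have the $\beta$-fuzzy calculus. Let $Y$ be $L_\infty(\Delta)$ in the first case and $C(\Delta)$ in the second, and put $p(y)=\operatorname{ess\,sup}y$. Rule (F1), applied to $(-p)+p=0$, gives $y_0\in Y$ and $\nu\in Y^*$ with $-\nu\in\partial(-p)(y_0)$.

Let $Q\subset Y$ be a $\beta$-set and let $\varepsilon>0$. By Theorem 4.1 there are $w\in Y$ and $t>0$ such that
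$$
p(w+th)\le p(w)+t\langle\nu,h\rangle+\varepsilon t\qquad(h\in Q).
$$
The set $A=\{w>p(w)-\varepsilon t\}$ has positive measure. Using both $h$ and $-h$, we find that
$$
|h-\langle\nu,h\rangle|\le2\varepsilon\quad\text{a.e. on }A,\ \text{ for each }h\in Q.\tag{8.1}
$$

Apply (8.1) to the segments $[-1_E,1_E]$, where $E\subset\Delta$ is clopen. It follows that $\langle\nu,1_E\rangle\in\{0,1\}$ and $\langle\nu,1_\Delta\rangle=1$. Successive bisection gives cylinders $\Delta=E_0\supset E_1\supset\cdots$, with $E_n$ of length $n$ and $\langle\nu,1_{E_n}\rangle=1$. The sets $D_n=E_{n-1}\setminus E_n$ partition $\Delta$ minus one point, and
$$
\langle\nu,1_{D_n}\rangle=0\quad\text{for all }n.\tag{8.2}
$$

Suppose that a $\beta$-set $S$ in some $X\in\mathcal X$ is not relatively compact. Then there are $c>0$ and $h_n\in S$ such that each $h_n$ is at distance at least $c$ from the span of its predecessors. Choose norm-one functionals $x_n^*$ that vanish on this span and satisfy $\langle x_n^*,h_n\rangle\ge c$. Then
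$$
\|x_n^*-x_k^*\|_S\ge c\qquad(n\ne k).
$$
In the separable case, pass to a weak\*-convergent subsequence. In both cases
$$
Jx=\sum_n\langle x_n^*,x\rangle1_{D_n}
$$
defines a bounded operator $J:X\to Y$.

At most one index $n$ satisfies $\|x_n^*-J^*\nu\|_S<c/2$. If there is one, replace that $x_n^*$ by $x_{n+1}^*$ in the definition of $J$. By (8.2) this does not change $J^*\nu$. We may therefore assume
$$
\|x_n^*-J^*\nu\|_S\ge c/2\quad\text{for all }n.
$$
Now apply (8.1) with $Q=J(S)$ and $\varepsilon<c/4$. The set $A$ meets some $D_n$ in a set of positive measure, and $Jh=\langle x_n^*,h\rangle$ on $D_n$. Hence $\|x_n^*-J^*\nu\|_S\le2\varepsilon<c/2$, a contradiction. ∎

For example, no subdifferential on the class of separable Banach spaces obeys (F1) and (F2) with errors uniformly small on weakly compact sets.

## 9 Comments

1. The framework, the choice of the two operations, and the idea of grading fuzziness by bornologies come from Ioffe [8]. Our definition of a bornology on a class omits the lifting requirement of [8, § 7.1] and asks instead for stability under all bounded operators. The metric qualification condition goes back to [5]. The axioms alone admit quite different objects, such as Vichery's homological subdifferential [13].

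2. Lower estimates for abstract subdifferentials, of the kind given in Proposition 2.7(b), appear in [4, 5, 11] and more recently in [10, 14]. The closest earlier uniqueness results are those of [7] and [8, Theorem 5.4], which assume tightness. The new element here is the upper estimate of Theorem 4.1.

   The set $T_{\rm fin}$ is a version of Ioffe's $A$-subdifferential. For non-Lipschitz functions such weak\*-closures can be very large [8, § 5]. This is why the proof of Theorem 7.2(a) uses the sum rule a second time, after tightness has been established.

3. Several auxiliary arguments are adaptations of known ones. Lemma 3.1 is a standard tool of regularity theory [6]. Proposition 5.1 follows the methods of [6] and [8, §§ 3, 4, 7]. Rules close to Proposition 7.1 appear in [9] and [8, Theorem 10.14].

   For $S=B$, the function $H$ in § 4 is the Hopf–Lax solution of an eikonal equation, reflected in the time variable. The use of a two-sided bound on its time derivative is akin to the approach of Barron and Jensen [1] to semicontinuous solutions.

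4. Two questions remain open here. Theorem 5.2 gives uniqueness for every bornology and every class, but we have no geometric criterion for existence in that generality. Also, the proof of Theorem 4.1 uses the sum rule for one qualified pair of non-Lipschitz functions. We do not decide whether the rule for sums with a Lipschitz summand would suffice.
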